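# The Minimal Search Space for Multi-Node Conditional Causal Bandits Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be used to discard interventions before a bandit algorithm is run. For single-node conditional interventions, Simoes, Feigenbaum, Dastani and van Ommen compute the minimal search space exactly and in linear time. They leave open the case where $K$ nodes may be intervened on. We show that, under their assumptions, no algorithm for general $K$ does much better in the worst case than keeping all $O(n^K)$ sets of nodes, whatever its running time. For every algorithm that never loses the optimum, there is a constant $r$ with the following property. For every large $K$, there are $n$-node instances whose minimal search space has $O(1)$ sets, and on which the algorithm keeps $\Omega(n^{K-r})$ sets. The instances have no latent confounders and have depth three. The proof encodes Diophantine equations in the rounding losses that arise when interventions pass information to each other.

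## 1 Introduction

In a causal bandit (Lattimore et al., 2016), the arms are interventions on a causal model and the reward is one of its variables, $Y$. Lee and Bareinboim (2018) showed that the graph alone rules out many hard interventions. Simoes et al. (2025) did the same for *conditional* interventions, where a node $X$ is set as a function of a prescribed conditioning set $\mathbf Z_X$. When one node is intervened on, their C4 algorithm finds the smallest set of nodes worth testing, the *minimal globally interventionally superior set* (mGISS), in linear time.

The problem is also easy when any number of nodes may be intervened on, since one then takes the parents of $Y$. Simoes et al. list the intermediate case, with a budget of $K$ nodes, as open. One might expect an exact algorithm running in time $n^{O(K)}$, or at least a good approximation. Neither exists.

**Novelty and contributions:** Our main result, Theorem 11, is a lower bound on the *size* of the search space returned by any algorithm. The algorithm must keep $\Omega(n^{K-r})$ sets on instances where a bounded number would suffice. There are at most $n^K$ sets in total, so the exponent is optimal up to an additive constant that depends on the algorithm. No complexity-theoretic assumption is used.

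We also locate the source of the difficulty. Simoes et al. assume that a node knows the conditioning sets of its *ancestors*. If it knows those of every node it *observes*, the expected $n^{O(K)}$ algorithm exists (Proposition 4).

All proofs are in the appendix. The only deep result they use is the unsolvability of Hilbert's tenth problem.

## 2 Preliminaries

**Graphs and causal models** Let $G$ be a DAG on a set $\mathbf V$ of $n$ nodes. We write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, ancestors and descendants. Each node is its own ancestor and descendant. A structural causal model (SCM) on $G$ has assignments $V=f_V(\mathrm{Pa}(V),N_V)$ with jointly independent noise variables $N_V$. A *unit* is a value of all the noise variables. Each node has a finite range $R_V$, and $Y$ is real-valued. The ranges are part of the SCM. Remark 14 treats other conventions.

**Conditional interventions** Each node $X\ne Y$ has a prescribed conditioning set $\mathbf Z_X$. These sets are *observable* in the sense of Simoes et al.:

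$$\mathrm{An}(X)\setminus\{X\}\subseteq \mathbf Z_X\subseteq \mathbf V\setminus \mathrm{De}(X),\qquad W\in\mathrm{An}(X)\Rightarrow \mathbf Z_W\subseteq\mathbf Z_X. \tag{1}$$

We also require a *temporal order*: a total order on $\mathbf V$, ending in $Y$, in which $\mathbf Z_X$ precedes $X$. This makes every joint intervention well defined, and only strengthens the lower bound.

A *policy* for $\mathbf S\subseteq\mathbf V\setminus\{Y\}$ replaces the assignment of each $X\in\mathbf S$ by a function from $R_{\mathbf Z_X}$ to $R_X$. The *value* of $\mathbf S$ in an SCM is the largest expected reward of a policy for $\mathbf S$.

**Instances** An *instance* consists of $G$, $Y$, the conditioning sets and a budget $K$. A subset of $\mathbf V\setminus\{Y\}$ is *feasible* if it has at most $K$ nodes. It is *optimal* in an SCM if it is feasible and no feasible set has a larger value.

**Hilbert's tenth problem** Call a polynomial with integer coefficients *solvable* if it has a zero whose coordinates are all integers $\ge2$. Solvability is undecidable, by Matiyasevich (1970) and a shift of the variables. The solvable polynomials are recursively enumerable, so the unsolvable ones are not.

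## 3 Superiority Between Intervention Sets

**Definition 1 (Superiority).** $\mathbf T$ is *superior* to $\mathbf S$, written $\mathbf T\succeq\mathbf S$, if the value of $\mathbf T$ is at least that of $\mathbf S$ in every SCM on $G$.

Here the nodes of a set are intervened on jointly, with the prescribed conditioning sets. For single nodes the choice of observable conditioning sets does not affect the relation, which is then that of Simoes et al.

**Definition 2 (GISS, mGISS and Pruning Algorithms).** A *globally interventionally superior set* (GISS) is a family of feasible sets such that every feasible set has a superior in the family. An *mGISS* is a GISS that is minimal under inclusion. A *pruning algorithm* takes an instance and returns a family of feasible sets that contains an optimal set for every SCM on $G$.

An mGISS has one member from each maximal equivalence class of feasible sets under $\succeq$. Thus all mGISSs have the same size, and no GISS is smaller. Any algorithm that returns a GISS is a pruning algorithm.

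With several interventions, one of them can carry information to another.

**Example 3.** Take $U\to Y\leftarrow X$ and an isolated node $W$, with $\mathbf Z_U=\emptyset$, $\mathbf Z_W=\{U\}$ and $\mathbf Z_X=\{W\}$. These sets satisfy (1). Let $U$ be a fair bit, let $W$ be binary with assignment $W=0$, and let $Y=\mathbf 1[X=U]$. Then $\{W,X\}$ has value $1$ and $\{X\}$ has value $1/2$, although $W$ has no path to $Y$.

If such signalling is made redundant, the mediation argument of Simoes et al. extends directly.

**Proposition 4 (Transitive Conditioning Sets).** *Suppose that $W\in\mathbf Z_X$ implies $\mathbf Z_W\subseteq\mathbf Z_X$. Then $\mathbf T\succeq\mathbf S$ if and only if every directed path from $\mathbf S$ to $Y$ contains a node of $\mathbf T$. Hence an mGISS can be found in time $n^{O(K)}$.*

## 4 A Lower Bound for Every Pruning Algorithm

**Goal** From a polynomial we will build instances of two possible kinds. If the polynomial is unsolvable, they have a GISS of bounded size. If it is solvable, very many sets are each the unique optimum of some SCM.

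**Intuition** An intervened node is a channel whose capacity is the size of its range. A channel with $d$ symbols can narrow $x$ possibilities down to $\lceil x/d\rceil$, and no further. Since superiority quantifies over all ranges, it can express statements about products and ceilings of integers. These suffice to express any polynomial equation.

**Definition 5 (Ceiling System).** A *ceiling inequality* in positive integer variables $x_1,\dots,x_s$ has the form

$$\prod_{i\in I}\left\lceil \frac{x_i}{d_i(x)}\right\rceil>e(x),$$

where $\emptyset\ne I\subseteq\{1,\dots,s\}$, and $d_i$ and $e$ are monomials with coefficient $1$. The constant monomial $1$ is allowed. A *ceiling system* is a finite nonempty list of such inequalities.

**Proposition 6 (Polynomials as Ceiling Systems).** *From a polynomial $p$ one can compute a ceiling system that has a solution if and only if $p$ is solvable. If it has a solution, it has one with all coordinates at least $2$.*

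We next express a ceiling system as a comparison between two ways of wiring the same nodes.

**Definition 7 (Wiring Pair).** A *wiring pair* is a finite list of *inputs* followed by a finite nonempty list of *gates*, some of which are *outputs*. Each gate $V$ has two sets $\alpha(V)$ and $\beta(V)$ of earlier nodes.

Given a finite nonempty alphabet for each node, an *$\alpha$-circuit* makes each gate $V$ a function of $\alpha(V)$. It computes a map from input tuples to output tuples. We define $\beta$-circuits likewise. We say that *$\beta$ simulates $\alpha$* if, for every choice of alphabets, every map computed by an $\alpha$-circuit is computed by a $\beta$-circuit with the same alphabets.

**Proposition 8 (Ceiling Systems as Wiring Pairs).** *From a ceiling system one can compute a wiring pair in which $\beta$ simulates $\alpha$ if and only if the system has no solution.*

One hard comparison says little about the size of a search space, because all other feasible sets compete too. The following construction makes almost the whole search space depend on that comparison.

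**Definition 9 (Hard Instances).** Take a wiring pair with $g$ gates. Put

$$\ell=g+3,\qquad r=g\ell,\qquad K_0=r(r+1)+g+1.$$

For $K\ge K_0$ and $\lambda\ge1$, put $L=K-r$. The instance $\mathcal I(K,\lambda)$ has budget $K$ and the following nodes, in temporal order.

1. *Roots.* There is a *bundle* of $K+1$ roots for each input, and one further bundle $\mathbf P$ of $K+1$ roots.
2. *Couriers.* There are layers $\mathbf C_1,\dots,\mathbf C_L$ of $\lambda$ couriers each.
3. *Relays and gates.* For each gate $V$ in turn, there are relays $A_{V,1},\dots,A_{V,\ell}$, followed by $V$. This gives $r$ relays.
4. *Guards.* Each relay $A$ has a block $\mathbf B_A$ of guards. These blocks have $K-g-1$ nodes in total, divided as evenly as possible, so each has at least $r+1$. There are also a block $\mathbf B_0$ of $g+1$ guards and a single guard $B_*$.
5. The reward $Y$, whose parents are all roots and all guards.

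The other parents and the conditioning sets are as follows. An input in $\alpha(V)$ or $\beta(V)$ stands for its whole bundle.

| Node | Parents | Conditioning set |
|---|---|---|
| root | none | $\emptyset$ |
| courier in $\mathbf C_1$ | none | $\mathbf P$ |
| courier in $\mathbf C_j$, $j>1$ | none | $\mathbf C_{j-1}$ |
| $A_{V,1}$ | none | $\alpha(V)\cup\mathbf C_L$ |
| $A_{V,j}$, $j>1$ | none | $\{A_{V,j-1}\}\cup\mathbf C_L$ |
| gate $V$ | $A_{V,\ell}$ | $\beta(V)\cup\{A_{V,\ell-1},A_{V,\ell}\}\cup\mathbf C_L\cup\mathbf P$ |
| guard in $\mathbf B_A$ | $A$ | all nodes in items 1–3 |
| guard in $\mathbf B_0$ | the output gates | all nodes in items 1–3 |
| $B_*$ | all couriers and gates | all nodes in items 1–3 |

A *transversal set* consists of all relays and one courier from each layer. There are $\lambda^L$ transversal sets, each of size $K$.

Condition (1) holds. The only proper ancestor of a gate $V$ is $A_{V,\ell}$, and $\mathbf Z_V$ contains both that relay and its conditioning set. The guards observe every node in items 1–3. Note also that every node is an ancestor of $Y$, and that no directed path has more than three edges.

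The guards outside $\mathbf B_0$ can learn $\mathbf P$ in two ways. A transversal set delivers it through the couriers and relays. This uses the whole budget, and the relays run an $\alpha$-circuit. Alternatively, one can intervene on those guards directly. This leaves $g$ interventions, just enough to run a $\beta$-circuit.

**Proposition 10 (Dichotomy).** *The following hold in $\mathcal I(K,\lambda)$.*

*(i) If $\beta$ simulates $\alpha$, the feasible sets without couriers form a GISS.*

*(ii) Otherwise, every transversal set is the unique optimal set of some SCM.*

This gives our main result.

**Theorem 11 (Inapproximability of the mGISS).** *For every pruning algorithm there are integers $r$ and $K_0>r$ with the following property. For every $K\ge K_0$ there are a constant $c$ and, for each $\lambda\ge1$, an instance with budget $K$ and $n=c+(K-r)\lambda$ nodes, such that*

- *an mGISS has at most $2^c$ members, and*
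- *the algorithm returns at least $\lambda^{K-r}=\Omega(n^{K-r})$ sets.*

**Corollary 12.** *For any $\varepsilon>0$ and any function $f$, no pruning algorithm always returns a family whose size is within a factor $f(K)\,n^{(1-\varepsilon)K}$ of the size of an mGISS.*

Returning every feasible set achieves the factor $n^K$.

## 5 Related Work

Minimal search spaces are known for hard interventions (Lee and Bareinboim, 2018) and single-node conditional interventions (Simoes et al., 2025). Recent extensions of the former treat Markov equivalence classes (Park and Lee, 2026) and several rewards (Elahi et al., 2026). All of these search spaces are computable. We know of no earlier lower bound on how well an algorithm can approximate one.

The closest work is that of Lee and Bareinboim (2020), who give sound rules for comparing sets of (node, context) pairs. Carey et al. (2024) study whether one of those rules is complete for deciding when an observation is useful. Theorem 11 concerns the search space as a whole, under a budget and with prescribed contexts. Its proof applies to any recursively enumerable collection of sound pruning rules, so further rules cannot avoid the bound. Kumor et al. (2021) give a complete criterion for imitating a sequence of actions. Their imitator may use every earlier observed variable, so the limited signalling studied here does not arise.

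Signalling through actions is a classical difficulty in team decision theory (Witsenhausen, 1968). The hypothesis of Proposition 4 is a version of the partial nestedness of Ho and Chu (1972). Li (2023) proved that network coding is undecidable, using a word problem for finite groups. That problem asks whether a code exists for *some* alphabet. Superiority requires one for *all* alphabets, and we do not use his result.

We borrow three ideas. Appendix B uses Robinson's (1949) definition of addition from multiplication and successor. The function-valued inputs in Appendix C are in the spirit of zero-error coding with side information (Witsenhausen, 1976) and of the indexing construction of van Merwijk et al. (2022). The gates $F_k$ there act like the coded edge of the butterfly network (Ahlswede et al., 2000).

## 6 Discussion and Conclusion

With a budget of one node, the minimal search space can be found exactly in linear time. With a general budget and the same assumptions, no algorithm approximates it much better than by keeping everything. A positive result therefore needs a further hypothesis, such as that of Proposition 4.

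The theorem concerns the worst case of pruning from the graph and conditioning sets. It is not a regret bound, and the reward gaps in our SCMs can be very small. If the range sizes are also given, superiority becomes a first-order statement about real probability tables and is decidable. Finally, $K_0$ depends on the algorithm. We do not settle whether an exact algorithm exists for a particular budget such as $K=2$.

# Supplementary Material

## A Freezing Noise Variables

Fix an SCM, a policy $\pi$ for $\mathbf S$, and a set $\mathbf F\subseteq\mathbf V\setminus\{Y\}$. To *freeze* $\mathbf F$ is to choose a value $\mathbf m$ for its noise variables. The *target value* of a node at a unit is its value under $\pi$ after the $\mathbf F$-coordinates of the unit are overwritten by $\mathbf m$.

**Lemma 13.** *Suppose that for every SCM, every $\pi$ and every $\mathbf m$, some policy for $\mathbf T$ gives the parents of $Y$ their target values at every unit. Then $\mathbf T\succeq\mathbf S$.*

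*Proof.* By independence, the expected reward of $\pi$ is the average over $\mathbf m$ of the expected target value of $Y$. Some $\mathbf m$ attains at least this average. Use the policy for $\mathbf T$ corresponding to that $\mathbf m$. ∎

**Proof of Proposition 4.** Suppose some path from $\mathbf S$ to $Y$ avoids $\mathbf T$. Take binary variables. Let each node of the path after the first copy its predecessor, and let all other assignments be $0$. Then $\mathbf S$ has value $1$ and $\mathbf T$ has value $0$.

Conversely, suppose every such path meets $\mathbf T$. Let $\mathbf D$ be the set of nodes with a path to $Y$ that avoids $\mathbf T$. Then $Y\in\mathbf D$, the set $\mathbf D$ is disjoint from $\mathbf S\cup\mathbf T$, and all parents of nodes in $\mathbf D$ lie in $\mathbf D\cup\mathbf T$. Freeze $\mathbf V\setminus\mathbf D$.

We claim that the target value of each $X\notin\mathbf D$ is a function of the target values of $\mathbf Z_X\cap\mathbf D$. It is a function of those of $\mathbf Z_X$, whether or not $X\in\mathbf S$. By induction along the temporal order, each $W\in\mathbf Z_X\setminus\mathbf D$ is in turn determined by $\mathbf Z_W\cap\mathbf D\subseteq\mathbf Z_X\cap\mathbf D$. This proves the claim.

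Use these functions as the policy for $\mathbf T$. A second induction shows that all nodes in $\mathbf D\cup\mathbf T$ take their target values, and Lemma 13 applies. Testing all pairs of feasible sets then yields an mGISS. ∎

## B Polynomials as Ceiling Systems

**Proof of Proposition 6.** Taking every $d_i=1$ shows that $M>M'$ is a ceiling inequality whenever $M$ is a nonconstant squarefree monomial and $M'$ is a monomial. Define

$$\rho(a,b)=\frac{b\lceil a/b\rceil}{a}.$$

For positive integers with $a>bt$, we have $\rho(a,b)<1+b/a<1+1/t$. On the other hand,

$$\rho(bt+1,b)=\frac{b(t+1)}{bt+1}$$

exceeds $1$ for $b\ge2$, and tends to $1+1/t$ as $b\to\infty$. Below, $a,b,a',b'$ are fresh variables each time they are used.

*Equality and multiplication.* For $M$ and $M'$ as above, consider the ceiling inequalities

$$a>bM,\qquad M\,b\,\lceil a/b\rceil>aM'.$$

They imply $M'<M\rho(a,b)<M+1$, so $M\ge M'$. Conversely, if $M\ge M'$, they hold with $b=2$ and $a=2M+1$. Using them in both directions expresses $x=y$, and also $z=xy$ for distinct variables $x,y$. A square is obtained by first making a copy of the variable.

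*Successor.* Consider

$$z>x,\qquad a>bz,\qquad a'>b'z,\qquad x\,b\,b'\lceil a/b\rceil\lceil a'/b'\rceil>z\,a\,a'.$$

The last inequality says that $x\rho(a,b)\rho(a',b')>z$. So suitable $a,b,a',b'$ exist exactly when $x<z<x(1+1/z)^2$, and they can then be taken at least $2$. If $z\ge x+2$, then

$$x(1+1/z)^2\le (z-2)(1+1/z)^2=z-\frac{3z+2}{z^2}<z.$$

If $z=x+1$, then $z\ge2$ and

$$x(1+1/z)^2=z+\frac{z^2-z-1}{z^2}>z.$$

The four inequalities therefore express $z=x+1$.

*Addition.* For positive integers, expanding both sides shows that $x+y=z$ is equivalent to

$$(xz+1)(yz+1)=z^2(xy+1)+1.$$

This uses only multiplication, successor and equality.

Now write $p(t_1,\dots,t_h)=0$ as $P=Q$, where $P$ and $Q$ have nonnegative coefficients, and add $t_1$ to both sides. Each side can then be built from the $t_i$ by sums, products and successors. Introduce a variable for each intermediate result. Express every step and the final equality as above, and add the inequalities $t_i>1$.

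The system has a solution exactly when $p$ is solvable. In that case all intermediate results are at least $2$, and the fresh variables can also be chosen at least $2$. ∎

## C Ceiling Systems as Wiring Pairs

This section proves Proposition 8. Let the system have variables $x_1,\dots,x_s$ and inequalities

$$\prod_{i\in I_k}\lceil x_i/d_{k,i}(x)\rceil>e_k(x),\qquad k=1,\dots,m.$$

### C.1 The Wiring Pair

The inputs are $X_1,\dots,X_s$, $H_1,\dots,H_m$ and $M_0$.

For each occurrence of $x_j$ in a monomial $d_{k,i}$ or $e_k$, counted with multiplicity, create a gate called a *cell of type $j$*. Let $\mathbf D_{k,i}$ and $\mathbf E_k$ be the sets of cells arising from $d_{k,i}$ and $e_k$. For fixed $k$, these are the *cells of inequality $k$*. *Chain $j$* consists of $X_j$ followed by all cells of type $j$.

After the cells come gates $W_k,F_k,O_k,M_k$ for $k=1,\dots,m$, and finally a gate $O$. The outputs are all $W_k$, all $O_k$, and $O$.

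| Gate | $\alpha$ | $\beta$ |
|---|---|---|
| cell in $\mathbf D_{k,i}$ | its predecessor in its chain | $X_i$ |
| cell in $\mathbf E_k$ | its predecessor in its chain | all $X_i$ with $i\in I_k$ |
| $W_k$ | $H_k$, the last nodes of chains $i\in I_k$ | $H_k$, all $X_i$ with $i\in I_k$ |
| $F_k$ | $M_{k-1},W_k$ | $M_0,W_1,\dots,W_k$ |
| $O_k$ | $M_0,F_k$ | $M_0,F_k,W_1,\dots,W_{k-1},H_k$, the cells of inequality $k$ |
| $M_k$ | $F_k,W_k$ | $F_k$ |
| $O$ | $M_m$ | $M_1,\dots,M_m,W_1,\dots,W_m$ |

Under $\beta$, the gate $O_k$ can learn $W_k$ from the cells whenever inequality $k$ fails. This frees $F_k$ to serve $O$ instead.

### C.2 If There Is No Solution, $\beta$ Simulates $\alpha$

Fix alphabets and an $\alpha$-circuit. Write $\hat V$ for the value of $V$ in that circuit, as a function of the inputs. Note that $\hat F_l$, $\hat O_l$ and $\hat M_l$ are functions of $M_0,\hat W_1,\dots,\hat W_l$.

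Let $Q_j$ be a node with the smallest alphabet on chain $j$, and let $x_j$ be the size of that alphabet. Then $\hat Q_j$ is a function of $X_j$ and determines the $\alpha$-value of the last node of the chain. Since $x$ is not a solution, there is a $k$ with

$$\prod_{i\in I_k}\lceil x_i/d_{k,i}(x)\rceil\le e_k(x). \tag{2}$$

We build a $\beta$-circuit as follows.

1. For each $i\in I_k$, partition the alphabet of $Q_i$ into at most $d_{k,i}(x)$ classes of size at most $\lceil x_i/d_{k,i}(x)\rceil$. The cells in $\mathbf D_{k,i}$ all read $X_i$ and have at least $d_{k,i}(x)$ joint values. Let them record the class of $\hat Q_i$.
2. The cells in $\mathbf E_k$ have at least $e_k(x)$ joint values. By (2), they can record the position of every $\hat Q_i$, $i\in I_k$, within its class. The cells of inequality $k$ and $H_k$ now determine $\hat W_k$.
3. Every $W_l$ computes $\hat W_l$ directly from the inputs it reads.
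4. For $l\ne k$, the gate $F_l$ computes $\hat F_l$, and $O_l$ applies its $\alpha$-function to $(M_0,F_l)$.
5. The gate $O_k$ recovers $\hat W_k$ by step 2. It also reads $M_0,W_1,\dots,W_{k-1}$, so it computes $\hat O_k$ without using $F_k$.
6. Let $Q$ be whichever of $F_k$ and $M_k$ has the smaller alphabet. Fix injections of that alphabet into both. The gate $F_k$ records $\hat Q$, and $M_k$ copies it.
7. The gate $O$ obtains $\hat M_k$ from $\hat Q$ and $W_k$. Using $W_{k+1},\dots,W_m$, it then computes $\hat M_m$ and $\hat O$.

The remaining gates are constant. Every output agrees with the $\alpha$-circuit.

### C.3 If There Is a Solution, $\beta$ Does Not Simulate $\alpha$

Let $x$ be a solution. Choose the following alphabets.

- Every node of chain $j$ has alphabet $[x_j]=\{1,\dots,x_j\}$.
- The alphabet of $H_k$ is the set of all functions $\prod_{i\in I_k}[x_i]\to\mathbb Z_3$.
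- The gates $W_k,F_k,O_k$ have alphabet $\mathbb Z_3$.
- The nodes $M_0,\dots,M_m,O$ have alphabet $\{0,1\}$.

In the $\alpha$-circuit, each cell copies its predecessor, and $W_k$ applies $H_k$ to the ends of its chains. With arithmetic in $\mathbb Z_3$, set

$$F_k=M_{k-1}+W_k,\qquad O_k=F_k-M_0,\qquad M_k=\mathbf 1[F_k\ne W_k],\qquad O=M_m.$$

Then $M_k=M_0$ for every $k$, so the circuit computes

$$W_k=O_k=H_k\big((X_i)_{i\in I_k}\big),\qquad O=M_0. \tag{3}$$

Suppose that a $\beta$-circuit also computes (3). Write $F_k=\varphi_k(M_0,W_1,\dots,W_k)$ and $M_k=\mu_k(F_k)$ in that circuit.

*Step 1: the cells of each inequality confuse two tuples.* Fix $k$. For each $i\in I_k$, the cells in $\mathbf D_{k,i}$ are constant on some set of at least $\lceil x_i/d_{k,i}(x)\rceil$ values of $X_i$. The product of these sets has more than $e_k(x)$ elements, while $\mathbf E_k$ has only $e_k(x)$ joint values. Hence two distinct tuples $u,u'\in\prod_{i\in I_k}[x_i]$ give the same values to all cells of inequality $k$.

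*Step 2: $\varphi_k$ is a bijection in its last argument.* Fix $b\in\{0,1\}$, values $w_1,\dots,w_{k-1}$, and distinct $w,w'\in\mathbb Z_3$. Set $M_0=b$, and let $H_l$ be constantly $w_l$ for $l<k$. Choose $H_k$ with $H_k(u)=w$ and $H_k(u')=w'$.

Change $(X_i)_{i\in I_k}$ from $u$ to $u'$, keeping all other inputs fixed. By (3), $O_k$ changes. Every node it reads other than $F_k$ is unchanged. Therefore

$$\varphi_k(b,w_1,\dots,w_{k-1},w)\ne\varphi_k(b,w_1,\dots,w_{k-1},w').$$

*Step 3: $O$ cannot recover $M_0$.* Each $\mu_k:\mathbb Z_3\to\{0,1\}$ is constant on some two-element set $J_k$. Given $w_1,\dots,w_{k-1}$, Step 2 shows that the two sets

$$\{w:\varphi_k(b,w_1,\dots,w_{k-1},w)\in J_k\},\qquad b=0,1,$$

each contain two elements of $\mathbb Z_3$. Choose $w_k$ in their intersection, successively for $k=1,\dots,m$.

Let each $H_k$ be constantly $w_k$. Then $W_k$ and $M_k$ take the same values for $M_0=0$ as for $M_0=1$, for every $k\ge1$. So does $O$, which contradicts (3). ∎

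## D Proofs for the Hard Instances

### D.1 Proof of Proposition 10(i)

Assume that $\beta$ simulates $\alpha$. Let $\mathbf S$ be a feasible set containing a courier. We find a feasible $\mathbf T\succeq\mathbf S$ without couriers. In each case we verify the hypothesis of Lemma 13.

*Case 1: $\mathbf S$ misses an entire layer.* Obtain $\mathbf T$ from $\mathbf S$ by removing all couriers and adding $B_*$. Then $|\mathbf T|\le|\mathbf S|$. Freeze the couriers and $B_*$.

The target value of each courier is a function of $\mathbf P$. From the missed layer onwards these functions are constant, and in particular they are constant on $\mathbf C_L$.

Let each node of $\mathbf T$ apply its original rule, with target values substituted for the couriers it reads. If $B_*\notin\mathbf S$, its original rule is its assignment with frozen noise. The substitution is possible because the only couriers read by relays and gates are in $\mathbf C_L$, and because guards observe $\mathbf P$. The couriers have no child other than $B_*$. By induction along the temporal order, all roots, relays, gates and guards take their target values.

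*Case 2: $\mathbf S$ meets every layer and misses a relay $A$.* Then $\mathbf S$ has at most $K-L=r$ nodes that are not couriers. Let $\mathbf T$ consist of all guards outside $\mathbf B_A$, together with the nodes of $\mathbf S$ that are roots or lie in $\mathbf B_A$. Then

$$|\mathbf T|\le (K-g-1-|\mathbf B_A|)+(g+1)+1+r\le K,$$

since $|\mathbf B_A|\ge r+1$. Freeze every node except the roots, $A$, the nodes of $\mathbf B_A$, and $Y$.

Give the roots in $\mathbf T$ their original rules, so that all roots take their target values. The relay $A$ has no parents and lies in neither set, so it takes its target value too. So do the guards in $\mathbf B_A\setminus\mathbf S$.

No conditioning set contains a guard. The target value of each guard in $\mathbf T$ is therefore a function of the roots and $A$. The guard observes these nodes, and we take that function as its rule.

*Case 3: $\mathbf S$ meets every layer and contains every relay.* Since $L+r=K$, the set $\mathbf S$ is a transversal set. Let $\mathbf T$ consist of the gates and all guards outside $\mathbf B_0$. Then

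$$|\mathbf T|=g+(K-g-1)+1=K.$$

Freeze the couriers and the nodes of $\mathbf T$.

For each value of $\mathbf P$, the target values of the couriers are constant. Composing the rules of $A_{V,1},\dots,A_{V,\ell}$ with the frozen assignment of $V$ then makes each gate $V$ a function of $\alpha(V)$. This is an $\alpha$-circuit. The alphabet of a gate is its range, and that of an input is the joint range of its bundle.

Choose a $\beta$-circuit computing the same map, one for each value of $\mathbf P$. Every gate $V$ observes $\mathbf P$ and $\beta(V)$, so the gates can run it. The output gates then take their target values, and so do the guards in $\mathbf B_0$. The target values of the other guards are functions of the roots, and we take those functions as their rules. ∎

### D.2 Proof of Proposition 10(ii)

Fix alphabets and an $\alpha$-circuit computing a map $\Phi$ that no $\beta$-circuit computes. Let $\mathbf S$ be a transversal set, with couriers $C_j\in\mathbf C_j$. Let $q\ge3$ exceed the product of the alphabet sizes of all gates.

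**The SCM** Identify each input alphabet with a cyclic group, and associate $\mathbb Z_q$ with $\mathbf P$. The roots are independent and uniform on the group of their bundle. The sum of a bundle is the value of the corresponding input. We call the sum of $\mathbf P$ the *password*. All other assignments are deterministic.

- Each $C_j$ has range $\mathbb Z_q$, and all other couriers are binary. Their assignments are constant.
- Each gate $V$ has its alphabet as its range $R_V$. Its relays have range $\mathbb Z_q\times R_V$ and constant assignments. The gate copies the second coordinate of $A_{V,\ell}$.
- Each guard in $\mathbf B_A$ copies the first coordinate of $A$. Each guard in $\mathbf B_0$ copies the tuple of output gates. The guard $B_*$ copies $C_L$.
- $Y=1$ if every guard outside $\mathbf B_0$ equals the password and every guard in $\mathbf B_0$ equals $\Phi$ of the inputs. Otherwise $Y=0$.

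The set $\mathbf S$ has value $1$. Its couriers pass on the password, and every relay writes the password in its first coordinate. In the second coordinate, $A_{V,1}$ evaluates the $\alpha$-function of $V$, and the later relays copy the result.

Now let $\mathbf S'$ be any feasible set of value $1$, and fix a policy attaining this value. We show that $\mathbf S'=\mathbf S$.

Intervened roots are constant. Every assignment of values to the other roots has positive probability, so it must give $Y=1$. Each bundle has a root outside $\mathbf S'$. Choose one such root per bundle and fix the values of all the others. Then each bundle is a function of its sum, and the sums range over all combinations of inputs and password.

*Case 1: $\mathbf S'$ meets every layer.* For every relay $A$, the set $\mathbf S'$ meets $\{A\}\cup\mathbf B_A$. Otherwise the guards in $\mathbf B_A$ would be constant while the password varies. These $r$ sets and the $L$ layers are $K$ disjoint sets. Hence $\mathbf S'$ has exactly one node in each, and no other nodes.

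The node in $\{A\}\cup\mathbf B_A$ must be $A$, since otherwise some guard of $\mathbf B_A$ is still constant.

As $B_*\notin\mathbf S'$, the courier $C_L$ equals the password. In each layer only the intervened courier can vary, and its value determines all later layers. It must therefore take at least $q\ge3$ values, so it is $C_j$. Thus $\mathbf S'=\mathbf S$.

*Case 2: $\mathbf S'$ misses an entire layer.* Then $\mathbf C_L$ is constant, so $B_*\in\mathbf S'$.

Fix the inputs and let the password vary. No relay observes $\mathbf P$, so each relay is now a function of the values of the gates. The gates have fewer than $q$ joint values. Hence no relay can always hold the password in its first coordinate, and $\mathbf S'$ must contain every block $\mathbf B_A$.

This accounts for $K-g$ nodes, so $\mathbf S'$ has at most $g$ others. There are two consequences.

First, some guard of $\mathbf B_0$ is not intervened on. The output gates must therefore equal $\Phi$ of the inputs.

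Second, for each gate $V$, one of the $g+1$ relays $A_{V,1},\dots,A_{V,\ell-2}$ is not intervened on. That relay is constant. Since $\mathbf C_L$ is constant, all later relays of $V$ are constant too, including $A_{V,\ell-1}$ and $A_{V,\ell}$.

Now fix the password and let the inputs vary. A gate outside $\mathbf S'$ is constant, and a gate $V\in\mathbf S'$ is a function of $\beta(V)$. The gates thus form a $\beta$-circuit computing $\Phi$. This is a contradiction, so Case 2 cannot occur. ∎

### D.3 Proof of the Main Result

**Proof of Theorem 11.** Fix a pruning algorithm. For a polynomial $p$, Propositions 6 and 8 and Definition 9 give instances $\mathcal I_p(K,\lambda)$, computably in $p$, $K$ and $\lambda$. Call $p$ *refuted* if, for some admissible $K$ and $\lambda$, the algorithm's output on $\mathcal I_p(K,\lambda)$ omits a transversal set. The refuted polynomials are recursively enumerable.

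If $p$ is solvable, then $\beta$ does not simulate $\alpha$. By Proposition 10(ii), the algorithm must keep every transversal set. So every refuted polynomial is unsolvable. The unsolvable polynomials are not recursively enumerable, and hence some unsolvable $p$ is not refuted.

Take $r$ and $K_0$ from the wiring pair of this $p$, and let $K\ge K_0$. Let $c$ be the number of nodes of $\mathcal I_p(K,\lambda)$ that are not couriers. This number does not depend on $\lambda$, and $n=c+(K-r)\lambda$.

Since $p$ is unsolvable, $\beta$ simulates $\alpha$, and Proposition 10(i) gives a GISS with at most $2^c$ members. Since $p$ is not refuted, the algorithm returns all $\lambda^{K-r}$ transversal sets. ∎

**Proof of Corollary 12.** Fix $K\ge K_0$ with $\varepsilon K>r$, and let $\lambda\to\infty$ in Theorem 11. ∎

**Remark 14 (Other Conventions).** Theorem 11 is unaffected by either of the following changes.

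*(a) Every variable has at least two values, and every assignment depends on all its parents.* Shrinking the class of SCMs preserves Proposition 10(i). For (ii), Proposition 6 lets us take every range to have at least two elements. Let the noise of each node replace its assignment, with probability $\delta$, by a uniformly random function of its parents. Every parent now matters, and each value changes by at most $n\delta$. The unique optimum persists for small $\delta>0$.

*(b) Ranges may be countably infinite, $Y$ is bounded, and values are suprema.* Only Appendix C.2 needs a change. Add a variable $y$ and the inequality $y>x_1\cdots x_s$ to the ceiling system, which does not affect whether it has a solution. If the sizes $x_1,\dots,x_s$ are finite, an original inequality fails as before. Otherwise some cell of the new inequality has an infinite alphabet and can record the entire input belonging to $y$. Steps 3–7 then apply with $k$ the index of the new inequality.
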